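\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Structured Stochastic Zeroth Order Descent\\ with a Single Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Rando, Molinari, Villa and Rosasco proved that stochastic finite difference descent along random orthogonal directions converges almost surely on smooth convex problems, with an explicit bound on the expected error of the averaged iterates. We give a short proof of their theorem based on one nonnegative supermartingale. Its expectation gives the bound, and its limit gives the convergence of the iterates. The argument needs no Robbins--Siegmund theorem, no Bihari-type recursion lemma and no separate estimate for the decrease of the function values. It works under weaker hypotheses and yields a closed-form bound that is never larger than the original one. We also give a short proof of their result under the Polyak--\L{}ojasiewicz condition.
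\end{abstract}

\section{Introduction}

When an objective is accessible only through random function values, a natural strategy is to run stochastic gradient descent with finite differences in place of derivatives. Every step then carries two errors. Sampling produces a centered noise, whose effects add up in squared norm. Discretization produces a bias, whose effects add up in norm.

Rando, Molinari, Villa and Rosasco \cite{RMVR} study such a method, called S-SZD, in which the differences are taken along $l\le d$ random orthogonal directions of $\R^d$. Their main theorem \cite[Theorem 1]{RMVR} concerns smooth convex objectives. It gives almost sure convergence of the iterates and of the function values, together with a non-asymptotic bound for the averaged iterates. The proof follows the squared distance to a minimizer, so the bias appears multiplied by the unknown distance. This product has to be removed twice. For convergence, it is absorbed into an almost supermartingale. For the rate, it is controlled by an a priori bound on the iterates, obtained from a discrete Bihari lemma.

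Our contribution is a Lyapunov function for which this product never has to be estimated:
\begin{equation}\label{eq:idea}
\Big(\sqrt{\text{squared distance}+\text{past function gaps}+\text{future noise}}\ +\ \text{future bias}\Big)^2 .
\end{equation}
The noise is accounted for under the root, and the bias outside it. The triangle inequality and Jensen's inequality show that \eqref{eq:idea} is a supermartingale, and all the conclusions of the theorem follow from this fact. The only martingale result we quote is Doob's theorem that a nonnegative supermartingale converges.

Section~\ref{sec:setting} recalls the setting and reviews earlier arguments. Section~\ref{sec:main} contains the statements and a comparison of the proofs, and Section~\ref{sec:conclusion} concludes. The complete proof of the main theorem is in Appendices~\ref{app:prelim} and~\ref{app:convex}.

\section{Problem Setting \& Algorithm}\label{sec:setting}

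We work in the setting of \cite{RMVR}. Let $Z$ be a random variable with values in a measurable space $\mathcal Z$, and let $F:\R^d\times\mathcal Z\to\R$ be measurable. The goal is to minimize
\[
f(x):=\E[F(x,Z)]
\]
over $\R^d$. All gradients are taken in $x$.

\begin{assumption}[Smoothness and second moment]\label{ass:smooth}
Every $F(\cdot,z)$ has a $\lambda$-Lipschitz gradient, with $\lambda>0$. The function $f$ is real valued, differentiable, and attains its minimum $f^*$. For some $A,B,G\ge0$ and all $x\in\R^d$,
\begin{equation}\label{eq:ABG}\tag{ABG}
\E\|\nabla F(x,Z)\|^2\le A(f(x)-f^*)+B\|\nabla f(x)\|^2+G .
\end{equation}
\end{assumption}

\noindent Condition \eqref{eq:ABG} is due to Khaled and Richt\'arik \cite{KR}. Fix $1\le l\le d$ and put $\kappa:=d/l$. Step $k$ of the method draws a copy $Z_k$ of $Z$ and a random matrix $P_k\in\R^{d\times l}$ with columns $p_k^{(1)},\dots,p_k^{(l)}$. We write $\mathcal H_k:=\sigma(P_j,Z_j: j<k)$ for the past.

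\begin{assumption}[Sampling]\label{ass:dir}
For every $k$, the sample $Z_k$ is independent of $\mathcal H_k$ and, almost surely,
\[
P_k^\top P_k=\kappa I,\qquad \E[P_kP_k^\top\mid\mathcal H_k,Z_k]=I .
\]
\end{assumption}

\noindent This is \cite[Assumption 2]{RMVR}, with the conditioning used in the proofs there made explicit. For independent draws, the last identity is just $\E[P_kP_k^\top]=I$.

\medskip
\noindent\textbf{Algorithm 1 (S-SZD \cite{RMVR}).} Fix $x_0\in\R^d$ and positive numbers $\alpha_k,h_k$. For $k=0,1,\dots$, set
\[
x_{k+1}=x_k-\alpha_kP_kD_k,\qquad
[D_k]_i:=\frac{F(x_k+h_kp_k^{(i)},Z_k)-F(x_k,Z_k)}{h_k},\quad i=1,\dots,l .
\]

\begin{assumption}[Summability]\label{ass:steps}
$\sum_k\alpha_k=\infty$, $\ \sum_k\alpha_k^2<\infty$ and $\sum_k\alpha_kh_k<\infty$.
\end{assumption}

\subsection{Related work}\label{sec:related}

\textbf{Structured finite differences.} For deterministic objectives the method was analyzed by Kozak, Molinari, Rosasco, Tenorio and Villa \cite{KMRTV}, and \cite{RMVR} extends that analysis to stochastic ones. The view of a finite difference step as a perturbation of a step with exact directional derivatives comes from these papers. So does the error bound \eqref{eq:fd} below (\cite[Lemma 4.1]{KMRTV}, \cite[Lemma 3]{RMVR}), whose one-line proof we include.

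\medskip
\noindent\textbf{Stochastic quasi-Fej\'er sequences.} Convergence of stochastic iterates is usually derived from the Robbins--Siegmund theorem \cite{RS}, often through Combettes and Pesquet \cite[Proposition 2.3]{CP}; see \cite{Mad} for a recent example. We borrow two devices from this literature. The first is to add the tail of a summable error to the squared distance, as in \cite[Appendix A]{RVV}. The second is to identify the limit from one cluster point and a countable dense set of minimizers, as in \cite[Proposition 2.3(iii),(v)]{CP}.

The argument closest to ours is that of \cite[Theorem 2.5]{CP}, where additive errors are first handled by the triangle inequality for the unsquared distance. There the noise term is split off the square root at every step, so the square roots of the noise terms must be summable. Applied directly to S-SZD with $G>0$, this requires $\sum_k\alpha_k<\infty$, which Assumption~\ref{ass:steps} excludes. Keeping the whole noise tail under the root, as in \eqref{eq:idea}, avoids this loss.

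\medskip
\noindent\textbf{Inexact gradient methods.} Schmidt, Le Roux and Bach \cite{SLB} obtain deterministic rates whose constant is the square of an initial distance plus accumulated errors. Our bound has the same shape. Their proof, like that of \cite{RMVR}, first bounds the iterates by solving a recursion of the form $u_k^2\le S_k+\sum_{j\le k}\rho_ju_j$. Taking a square root is the classical way to treat such inequalities \cite{Bih}, and \eqref{eq:idea} builds that substitution into the Lyapunov function. We are not aware of an earlier use of this supermartingale.

\section{Main Results}\label{sec:main}

We begin with the convex case, which is the subject of the main theorem of \cite{RMVR}. The non-convex result that follows is not used in its proof.

\subsection{Convex case}

\begin{assumption}[Convexity]\label{ass:convex}
The function $f$ is convex.
\end{assumption}

\noindent This holds in particular when every $F(\cdot,z)$ is convex, as required in \cite{RMVR}. Define the noise level, the bias level and the averaged iterate by
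\[
w_k:=\kappa G\alpha_k^2,\qquad
\varepsilon_k:=\frac{\lambda\kappa\sqrt d}{2}\,\alpha_kh_k,\qquad
\hat x_k:=\frac{\sum_{j=0}^k\alpha_jx_j}{\sum_{j=0}^k\alpha_j}.
\]

\begin{theorem}[Rate and convergence]\label{thm:main}
Let Assumptions~\ref{ass:smooth}, \ref{ass:dir} and~\ref{ass:convex} hold, and let $\alpha_k\le\bar\alpha$ for all $k$, where
\[
\mu:=2-\bar\alpha\kappa(A+2\lambda B)>0 .
\]
\begin{itemize}
\item[(i)] For all $k\in\N$ and $\bar x\in\argmin f$,
\begin{equation}\label{eq:rate}
\E[f(\hat x_k)-f^*]\le\frac{1}{\mu\sum_{j=0}^k\alpha_j}
\Bigg(\sqrt{\|x_0-\bar x\|^2+\sum_{j=0}^kw_j}\ +\ \sum_{j=0}^k\varepsilon_j\Bigg)^2 .
\end{equation}
\item[(ii)] If Assumption~\ref{ass:steps} also holds, then $(x_k)$ converges almost surely to a random variable with values in $\argmin f$, and $f(x_k)\to f^*$ almost surely.
\end{itemize}
\end{theorem}

\noindent Appendix~\ref{app:convex} contains the proof. The theorem of Rando et al.\ follows with its exact constants.

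\begin{corollary}[{\cite[Theorem 1]{RMVR}}]\label{cor:original}
Let Assumptions~\ref{ass:smooth}--\ref{ass:convex} hold, and let $\alpha_k\le\bar\alpha$ with $\bar\alpha d(A+\lambda B)/l<1$. Then the conclusions of Theorem~\ref{thm:main}(ii) hold. Moreover, for all $\delta\in(0,\,1-\bar\alpha d(A+\lambda B)/l]$, $\bar x\in\argmin f$ and $k\in\N$,
\begin{equation}\label{eq:original}
\E[f(\hat x_k)-f^*]\le\frac{1}{2\delta\sum_{j=0}^k\alpha_j}
\Bigg[S_k+\sum_{j=0}^k\rho_j\Big(\sqrt{S_j}+\sum_{i=0}^j\rho_i\Big)\Bigg],
\end{equation}
where
\[
S_k:=\|x_0-\bar x\|^2+\sum_{j=0}^kW_j,\qquad
W_k:=\frac dl\Big(\frac{\lambda^2d^2}{2l}h_k^2+2G\Big)\alpha_k^2,\qquad
\rho_k:=\frac{\lambda d\sqrt d}{l}\alpha_kh_k .
\]
\end{corollary}

\noindent In Appendix~\ref{app:cor} we check that the right-hand side of \eqref{eq:rate} never exceeds that of \eqref{eq:original}.

\begin{remark}
The dependence on the dimension found in \cite{RMVR} can be read off \eqref{eq:rate}. Take $\alpha_k=\bar\alpha(k+1)^{c-1}$ and $h_k=d^{-1}(k+1)^{-1/2}$, with $0<c<1/2$. Choose $\bar\alpha=1/(\kappa(A+2\lambda B))$ if $A+B>0$, and $\bar\alpha=\kappa^{-1/2}$ if $A=B=0$. In both cases $\sum_jw_j$ and $\sum_j\varepsilon_j$ are bounded independently of $d$ and $l$. The rates are therefore $O((d/l)k^{-c})$ and $O(\sqrt{d/l}\,k^{-c})$, respectively.
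\end{remark}

\paragraph*{Discussion}
Each step of the algorithm can be split into two moves. The first uses exact directional derivatives. It is unbiased and, on average, does not increase the quantity under the root in \eqref{eq:idea}. Since \eqref{eq:idea} is a concave increasing function of that quantity, it does not increase on average either. The second move has length at most $\varepsilon_k$. It raises the root by at most $\varepsilon_k$, which is exactly the amount by which the future bias drops. The square in \eqref{eq:rate} is the initial value of \eqref{eq:idea} when the future is cut off after step $k$.

\subsection{Non-convex setting}

The second theorem of \cite{RMVR} replaces convexity with the following condition.

\begin{assumption}[Polyak--\L{}ojasiewicz inequality]\label{ass:pl}
For some $\gamma>0$ and all $x\in\R^d$, $\|\nabla f(x)\|^2\ge\gamma(f(x)-f^*)$.
\end{assumption}

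\begin{theorem}[{\cite[Theorem 2]{RMVR}}]\label{thm:pl}
Let Assumptions~\ref{ass:smooth}, \ref{ass:dir} and~\ref{ass:pl} hold, and let $\alpha_k\le\bar\alpha$ with $\bar\alpha\kappa\lambda B\le1$. Then, for all $k\in\N$,
\[
\E[f(x_{k+1})-f^*]\le\Big[1-\alpha_k\Big(\frac\gamma2-\bar\alpha\kappa\lambda(A+\gamma B)\Big)\Big]\,\E[f(x_k)-f^*]+C_k,
\]
where $C_k:=\lambda\kappa G\alpha_k^2+\frac{\lambda^2d^2}{4l}\alpha_kh_k^2\big(\frac12+\lambda\kappa\alpha_k\big)$.
\end{theorem}

\paragraph*{Discussion}
Our proof, in Appendix~\ref{app:pl}, starts from the descent inequality, as in \cite{RMVR}. It merges the two terms that are linear in the discretization error before estimating them, as \cite[Proposition 4.3]{KMRTV} does for deterministic objectives. This shortens the computation. It also covers the whole stated range of step-sizes, whereas the proof in \cite{RMVR} uses $2\bar\alpha\kappa\lambda B\le1$.

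\subsection{Expanded discussion}

The only earlier proof of Corollary~\ref{cor:original} that we know is the original one. It consists of Lemmas 1--4, Propositions 1--3 and Theorem 3 of \cite{RMVR}, and it quotes the Robbins--Siegmund theorem, Opial's lemma, the discrete Bihari lemma and the cocoercivity of $\nabla f$.

That proof can be shortened with existing tools. In particular, \cite[Proposition 2.3(v)]{CP} makes the estimate on the function values unnecessary, and we do not claim this saving as new. Even the shortened proof, however, arrives at a recursion containing $\rho_k\|x_k-\bar x\|$. It then needs one argument to remove this term for convergence and another to remove it for the rate. Proposition~\ref{prop:super} below replaces both. Table~\ref{tab:compare} lists what each route uses.

\begin{table}[ht]
\centering\small
\caption{Ingredients of three proofs of Corollary~\ref{cor:original}.}\label{tab:compare}
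\medskip
\begin{tabular}{llll}
\toprule
 & Original \cite{RMVR} & Shortened with \cite{CP} & This paper\\
\midrule
Recursion for $f(x_k)$ & yes & no & no\\
Preliminary $L^2$ bound & yes & yes & no\\
Bihari-type lemma & yes & yes & no\\
Tuned Young inequality & yes & yes & no\\
Limit theorem & Robbins--Siegmund, twice & Robbins--Siegmund & Doob\\
Identification of the limit & quoted (Opial) & quoted (\cite{CP}) & proved\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For convex objectives, the rate and the almost sure convergence of S-SZD follow from the same supermartingale. Its construction uses the algorithm only through the two inequalities of Lemma~\ref{lem:step}. It therefore applies unchanged to any inexact stochastic method that satisfies them with deterministic noise and bias levels. Adaptive step-sizes are not covered, since the future noise and bias would then be unknown at time $k$.

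\appendix

\section{Preliminary results}\label{app:prelim}

\textbf{Notation.} We write $\E_k:=\E[\,\cdot\mid\mathcal H_k]$ and
\[
\Delta_k:=f(x_k)-f^*,\qquad g_k:=\nabla F(x_k,Z_k),\qquad e_k:=D_k-P_k^\top g_k .
\]
Relations between random variables hold almost surely. By \eqref{eq:ABG}, $\E_k\|g_k\|^2$ is finite, so the conditional expectations below are well defined.

We use Doob's theorem in the following form \cite[Chapter 11]{Wil}: \emph{if $(M_k)$ is nonnegative and adapted to $(\mathcal H_k)$, with $\E M_0<\infty$ and $\E_kM_{k+1}\le M_k$ for all $k$, then $(M_k)$ converges almost surely to a finite limit.}

\begin{lemma}[Consequences of smoothness]\label{lem:smooth}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:dir}, for all $x\in\R^d$ we have $\E[\nabla F(x,Z)]=\nabla f(x)$ and $\|\nabla f(x)\|^2\le2\lambda(f(x)-f^*)$. Moreover,
\begin{equation}\label{eq:fd}
\|e_k\|\le\tfrac12\lambda\kappa\sqrt l\,h_k .
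\end{equation}
\end{lemma}

\begin{proof}
Integrating the Lipschitz gradient along a segment gives
\begin{equation}\label{eq:taylor}
|F(x+v,z)-F(x,z)-\langle\nabla F(x,z),v\rangle|\le\tfrac\lambda2\|v\|^2 .
\end{equation}
Take $v=h_kp_k^{(i)}$, so that $\|v\|^2=\kappa h_k^2$. Then each of the $l$ entries of $e_k$ has modulus at most $\lambda\kappa h_k/2$, which proves \eqref{eq:fd}.

By \eqref{eq:ABG}, $\nabla F(x,Z)$ is integrable. Averaging \eqref{eq:taylor} shows that $\E[\nabla F(x,Z)]$ is the gradient of $f$ at $x$, and that \eqref{eq:taylor} holds for $f$ too. With $v=-\nabla f(x)/\lambda$ it gives $f^*\le f(x+v)\le f(x)-\|\nabla f(x)\|^2/(2\lambda)$.
\end{proof}

\section{Convex case}\label{app:convex}

Assume the hypotheses of Theorem~\ref{thm:main}, and fix $\bar x\in\argmin f$.

\begin{lemma}[One step]\label{lem:step}
The point $y_k:=x_k-\alpha_kP_kP_k^\top g_k$ satisfies
\[
\|x_{k+1}-y_k\|\le\varepsilon_k,\qquad
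\E_k\|y_k-\bar x\|^2\le\|x_k-\bar x\|^2-\mu\alpha_k\Delta_k+w_k .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:fd}, $\|x_{k+1}-y_k\|=\alpha_k\|P_ke_k\|=\alpha_k\sqrt\kappa\,\|e_k\|\le\varepsilon_k$. Since $(P_kP_k^\top)^2=\kappa P_kP_k^\top$, averaging over $P_k$ and then over $Z_k$ gives
\[
\E_k\|y_k-\bar x\|^2=\|x_k-\bar x\|^2-2\alpha_k\langle\nabla f(x_k),x_k-\bar x\rangle+\kappa\alpha_k^2\,\E_k\|g_k\|^2 .
\]
The inner product is at least $\Delta_k$ by convexity. By \eqref{eq:ABG} and Lemma~\ref{lem:smooth}, $\E_k\|g_k\|^2\le(A+2\lambda B)\Delta_k+G$. The claim follows from $\alpha_k\le\bar\alpha$.
\end{proof}

\begin{proposition}[The supermartingale]\label{prop:super}
Fix a horizon $N\in\N$, or $N=\infty$ if Assumption~\ref{ass:steps} holds. For integers $0\le k\le N$, set
\[
q_k:=\mu\sum_{j<k}\alpha_j\Delta_j+\sum_{k\le j<N}w_j,\qquad
r_k:=\sum_{k\le j<N}\varepsilon_j,\qquad
M_k:=\Big(\sqrt{\|x_k-\bar x\|^2+q_k}+r_k\Big)^2 .
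\]
Then $\E_kM_{k+1}\le M_k$ for all $k<N$.
\end{proposition}

\begin{proof}
Put $Y:=\|y_k-\bar x\|^2+q_{k+1}$. Since $q_{k+1}=q_k+\mu\alpha_k\Delta_k-w_k$ is $\mathcal H_k$-measurable, Lemma~\ref{lem:step} gives
\[
\E_kY\le\|x_k-\bar x\|^2+q_k .
\]
The vectors $(x_{k+1}-\bar x,\sqrt{q_{k+1}})$ and $(y_k-\bar x,\sqrt{q_{k+1}})$ of $\R^{d+1}$ are at distance at most $\varepsilon_k$. By the triangle inequality,
\[
\sqrt{M_{k+1}}\le\sqrt Y+\varepsilon_k+r_{k+1}=\sqrt Y+r_k .
\]
The function $t\mapsto(\sqrt t+r_k)^2=t+2r_k\sqrt t+r_k^2$ is concave and increasing on $[0,\infty)$. Jensen's inequality therefore yields $\E_kM_{k+1}\le(\sqrt{\E_kY}+r_k)^2\le M_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

(i) Take $N=k+1$. By convexity and Proposition~\ref{prop:super},
\[
\mu\Big(\sum_{j=0}^k\alpha_j\Big)\,\E[f(\hat x_k)-f^*]\le\E q_N\le\E M_N\le M_0 ,
\]
and $M_0$ is the square in \eqref{eq:rate}.

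\medskip
\noindent(ii) Take $N=\infty$. By Doob's theorem and $r_k\to0$, the sequence $\|x_k-\bar x\|^2+q_k=(\sqrt{M_k}-r_k)^2$ almost surely has a finite limit. On this event $(q_k)$ is bounded, so $\sum_j\alpha_j\Delta_j<\infty$. Hence $(q_k)$ converges, and so does $\|x_k-\bar x\|$.

With probability one, this holds simultaneously for all $\bar x$ in a countable dense subset $Q$ of $\argmin f$. Fix such an outcome. The sequence $(x_k)$ is bounded, and $\liminf_k\Delta_k=0$ because $\sum_j\alpha_j=\infty$. So some subsequence converges to a minimizer $x^*$. For $\bar x\in Q$, the limit of $\|x_k-\bar x\|$ can be computed along this subsequence, whence
\[
\limsup_k\|x_k-x^*\|\le\lim_k\|x_k-\bar x\|+\|\bar x-x^*\|=2\|\bar x-x^*\| .
\]
Since $Q$ is dense in $\argmin f$, we get $x_k\to x^*$, and $f(x_k)\to f^*$ by continuity. As an almost sure limit of random variables, $x^*$ is a random variable. \qed

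\subsection{Proof of Corollary~\ref{cor:original}}\label{app:cor}

We have $0<2\delta\le2-2\bar\alpha\kappa(A+\lambda B)\le\mu$, so Theorem~\ref{thm:main} applies, and it remains to compare the numerators. Put $u:=\|x_0-\bar x\|$, $s:=(\sum_{j\le k}w_j)^{1/2}$ and $r:=\sum_{j\le k}\varepsilon_j$. The square in \eqref{eq:rate} satisfies
\[
\big(\sqrt{u^2+s^2}+r\big)^2\le u^2+s^2+2r(u+s)+r^2\le(u^2+2s^2)+2ru+2r^2 .
\]
On the other hand, $W_j\ge2w_j$ and $\rho_j=2\varepsilon_j$, so
\[
S_k\ge u^2+2s^2,\qquad
\sum_{j\le k}\rho_j\sqrt{S_j}\ge2ru,\qquad
\sum_{i\le j\le k}\rho_i\rho_j\ge\frac12\Big(\sum_{j\le k}\rho_j\Big)^2=2r^2 .
\]
Adding these three inequalities gives \eqref{eq:original}. \qed

\section{Non-convex case}\label{app:pl}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Put $t:=\lambda\kappa\alpha_k$, $a:=P_k^\top\nabla f(x_k)$ and $b:=P_k^\top g_k$. Inequality \eqref{eq:taylor} for $f$, with $v=-\alpha_kP_k(b+e_k)$, and Young's inequality give
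\begin{align*}
\frac{2}{\alpha_k}(\Delta_{k+1}-\Delta_k)
&\le-2\langle a,b\rangle+t\|b\|^2+2\langle tb-a,e_k\rangle+t\|e_k\|^2\\
&\le\underbrace{-2\langle a,b\rangle+t\|b\|^2+\frac{\|tb-a\|^2}{1+t}}_{=:T}+(1+2t)\|e_k\|^2 .
\end{align*}
Let $n:=\|\nabla f(x_k)\|^2$ and $m:=\E_k\|g_k\|^2$. Then $\E_k\|a\|^2=\E_k\langle a,b\rangle=n$ and $\E_k\|b\|^2=m$, so
\[
\E_kT=\frac{(1+2t)tm-(1+4t)n}{1+t}\le\frac{1+2t}{1+t}\,(tm-n).
\]
By \eqref{eq:ABG}, the condition $tB\le1$ and Assumption~\ref{ass:pl},
\[
tm-n\le tA\Delta_k+tG-(1-tB)n\le t(A+\gamma B)\Delta_k+tG-\gamma\Delta_k .
\]
The factor $(1+2t)/(1+t)$ lies in $[1,2]$, so $\E_kT\le2t(A+\gamma B)\Delta_k+2tG-\gamma\Delta_k$. Together with \eqref{eq:fd}, this gives
\[
\E_k\Delta_{k+1}\le\Big[1-\alpha_k\Big(\frac\gamma2-t(A+\gamma B)\Big)\Big]\Delta_k+C_k .
\]
By induction every $\Delta_k$ is integrable. Use $t\le\bar\alpha\kappa\lambda$ and take expectations.
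\end{proof}

\end{document}
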